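# The Price of Agreeing with Model Selection in Divergence-Based Model Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence-based model weighting (Vassend, 2026) is derived from a boundary condition: when forced to pick one model, the method should reduce to optimism-corrected model selection. This paper determines what that condition costs in predictive accuracy, for $K$ arbitrary fixed densities and $n$ observations from an arbitrary distribution. The $f$-divergences that satisfy the condition are indexed by the nonincreasing probability densities on $(0,1)$. The KL divergence, which is the only analytic one, is not uniformly consistent: its worst-case excess log loss stays of order $K$, and tends to $1/e$ for two models. Among all nonnegative convex penalties that equal the negative log prior at the vertices of the simplex, the best possible rate is $K\log(K\log n)/n$. For two models the best possible risk is asymptotic to $(\log\log n)/(en)$. An explicit $f$-divergence attains both. We also give matching high-probability bounds.

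## 1 INTRODUCTION

A method for averaging models can also select among them, since it can be required to put all its weight on one model. It is attractive to demand that it then choose the same model as a trusted selection criterion. This paper asks how much predictive accuracy that demand costs.

Let $p_1,\dots,p_K$ be predictive densities, with $K\ge2$. Let $S^K$ be the probability simplex, with vertices $e_1,\dots,e_K$, and write $p_w=\sum_kw_kp_k$. Given data $y_1,\dots,y_n$, a strictly positive prior $\pi$ and a penalty $D$, consider the weights

$$
\hat w\in\arg\min_{w\in S^K}\ D(w,\pi)-\sum_i\log p_w(y_i). \tag{1}
$$

Vassend (2026) takes $\pi_k\propto e^{-op_k}$, where $op_k$ is the estimated optimism of model $k$. His *boundary condition* says that (1), restricted to the vertices, must always select the minimizers of $op_k-\sum_i\log p_k(y_i)$. He shows that the KL divergence is the only $f$-divergence with a real analytic generator that qualifies.

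The condition fixes $D(e_k,\pi)$ up to a term that does not depend on $k$. For $f$-divergences we will see that this term vanishes, so that

$$
D(e_k,\pi)=\log(1/\pi_k)\quad\text{for all }k. \tag{2}
$$

We call a penalty *compatible* if it satisfies (2) and is nonnegative, continuous and convex in $w$.

A *problem* consists of fixed densities $p_k$ and a distribution $P$ from which the $y_i$ are drawn independently. We assume only that $\sum_kp_k(y)>0$ almost surely. In particular, all the models may be wrong and their ratios may be unbounded. Let $w^*$ be a mixture with the best expected log score under $P$. The excess risk of $w$ is

$$
\mathcal E(w)=\mathrm E_{y\sim P}\log\frac{p_{w^*}(y)}{p_w(y)}.
$$

For the uniform prior, let $\mathcal R_n(D)$ be the supremum of $\mathrm E\,\mathcal E(\hat w)$ over all problems with $K$ models. Let $\mathcal R_{n,\delta}(D)$ be the smallest $r$ such that $\Pr(\mathcal E(\hat w)>r)\le\delta$ in all of them. Ties in (1) may be broken by any fixed rule.

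In short, our answer is that

$$
\mathcal R_n(\mathrm{KL})\asymp K,\qquad\qquad \inf_{D\text{ compatible}}\mathcal R_n(D)\asymp\frac{K\log(K\log n)}{n},
$$

up to universal constants, once $n/K$ is large enough. Thus the boundary condition costs a factor $\log(K\log n)$ over the parametric rate $K/n$. Analyticity, which was introduced as a technical convenience, costs uniform consistency.

Our lower bounds use models with no free parameters. Their cross-validated optimism is zero, so these bounds apply to Vassend's method exactly as proposed. Our upper bounds allow the prior to depend on the data in any way. They require the densities to be fixed, or fitted on a separate sample.

Section 2 reviews existing guarantees. Section 3 states the results, Section 4 works through an example, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 EXISTING GUARANTEES FOR MIXTURE WEIGHTS

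Earlier results fall into two groups. One studies objectives of the form (1). The other asks what an unrestricted estimator can achieve.

### 2.1 Divergence-Penalized Weights

Vassend (2026) gives PAC-Bayesian bounds and shows that, for a fixed distribution, the normalized objective converges at each $w$. These results do not control the worst-case risk of $\hat w$, and ours do not contradict them.

McLatchie et al. (2025) study (1) on general parameter spaces, with the KL term multiplied by roughly $\sqrt n$. They obtain rates of order $(\log n)/\sqrt n$ under regularity conditions. Javeed et al. (2026) allow general $f$-divergences. They derive optimality conditions and an excess-risk bound, and show that the KL and $\chi^2$ penalties can need different regularization schedules. To our knowledge, the best risk attainable under (2) has not been studied.

### 2.2 Convex Aggregation of Densities

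Dalalyan and Sebbar (2018) analyze unpenalized mixture weights under boundedness assumptions. Without such assumptions, averaged Bayes mixtures over the simplex (Barron, 1987; Cover, 1991) have expected excess risk at most $K(1+\log(1+n/K))/(n+1)$.

The closest work is by Compton et al. (2026). When $P$ is itself a mixture of the $p_k$, they show that the optimal rate at confidence $1-\delta$ is

$$
\frac{K+\log K\,\log(1/\delta)}{n}, \tag{3}
$$

for $n\ge K$ and $e^{-n}<\delta<e^{-1}$. This matches a lower bound of Mourtada (2025). Their extension to misspecified problems has additional logarithmic factors.

All our lower bounds use well-specified problems, so their excess over (3) is due to the restriction to compatible penalties. Our upper bounds hold under arbitrary misspecification, for the solution of a single convex program. For fixed $K$, they replace the $\log n$ of the Bayes mixture bound by $\log\log n$.

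## 3 THEORETICAL ANALYSIS OF THE BOUNDARY CONDITION

We first find all the $f$-divergences that the condition allows, and then determine their risks.

### 3.1 The Divergences That Agree with Model Selection

Write an $f$-divergence as $D(w,\pi)=\sum_k\pi_k\psi(w_k/\pi_k)$. Here $\psi$ is finite and convex on $(0,\infty)$, with $\psi(1)=0$ and $\psi(0)=\psi(0+)$. Any multiplicative constant is absorbed into $\psi$.

Given a nonincreasing probability density $\rho$ on $(0,1)$, let $D_\rho$ be the divergence generated by

$$
\psi(u)=\begin{cases}\int_u^1\rho(t)\,dt,&0\le u\le1,\\[2pt] u\log u-u+1,&u\ge1.\end{cases} \tag{4}
$$

**Theorem 3.1.** *An $f$-divergence satisfies the boundary condition, for all $K$, all priors and all in-sample scores, if and only if it equals $D_\rho$ for some nonincreasing probability density $\rho$ on $(0,1)$. Every $D_\rho$ is compatible.*

The condition thus dictates the penalty for raising a weight above its prior value. For lowering a weight to zero, it fixes only the total penalty, and $\rho$ says how that total is spread. Up to conventions at endpoints and jumps, these densities are the admissible calibrators from p-values to e-values of Vovk and Wang (2021).

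Call $\rho$ *regular* if it decreases continuously and strictly from $\rho(0+)=\infty$ to $\rho(1-)=0$. We extend it by $\rho(u)=-\log u$ for $u\ge1$, so that $\psi'=-\rho$. Three compatible penalties will be important.

* The KL divergence has $\rho(u)=\log(1/u)$.
* The divergence $D_*$ is given by (4) with
$$
\psi(u)=\Big(\frac{\log\log(e/u)}{1+\log\log(e/u)}\Big)^2\qquad(0<u\le1).
$$
Its density $\rho_*$ is regular. It is modeled on the mixing densities that Robbins (1970) used for iterated logarithm bounds.
* The Rényi divergence of order $\alpha\in(0,1)$ is
$$
D^{(\alpha)}(w,\pi)=-\frac1{1-\alpha}\log\sum_kw_k^\alpha\pi_k^{1-\alpha}.
$$
It lies outside the class of $f$-divergences, but it is nonnegative and convex and satisfies (2).

### 3.2 Risk Bounds

#### 3.2.1 An upper bound

The risk of $D_\rho$ is governed by

$$
\Lambda_\rho(m)=\max\Big\{\log\frac1{u\max(1,\rho(u))}\ :\ 0<u\le1,\ \rho(u)\le m\Big\}. \tag{5}
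$$

Informally, if the log likelihood has slope $-m$ in the direction of model $k$, then (1) gives that model the weight $\pi_ku$ with $\rho(u)\approx m$. One further observation could justify a weight of about $1/m$. Apart from the factor $\pi_k$, (5) is the logarithm of the largest such shortfall.

For the KL divergence, $\Lambda_\rho(m)=m-\log m$ when $m\ge1$. By contrast, $\Lambda_{\rho_*}(m)\sim\log\log m$. From now on we write

$$
d=K+\log(1/\delta).
$$

**Theorem 3.2.** *In every problem, the following holds with probability at least $1-\delta$, simultaneously for all priors $\pi$ and all regular $\rho$. With $B=\log(1/\min_k\pi_k)$ and $\Lambda=\Lambda_\rho(n+1)$, the weights obtained from $D_\rho$ satisfy*

$$
\mathcal E(\hat w)\le\frac{26(9d+B)}{n}\Big(2+B+\log(10d+B)+\Lambda\Big).
$$

*For $n\ge8$, the same holds for $D^{(1/\log n)}$ with $\Lambda=\log\log n+3$.*

Because the bound is simultaneous over priors, $\pi$ may be computed from the same data.

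#### 3.2.2 Matching lower bounds

**Theorem 3.3.** *There are universal constants $c,C>0$ such that, whenever $\delta\le1/2$ and $n\ge Cd$,*

$$
c\,\frac{d\log(d\log n)}{n}\ \le\ \inf_{D\text{ compatible}}\mathcal R_{n,\delta}(D)\ \le\ C\,\frac{d\log(d\log n)}{n}.
$$

*Both $D_*$ and $D^{(1/\log n)}$ achieve the upper bound. The same statement holds for $\mathcal R_n$, with $K$ in place of $d$.*

The infimum allows $D$ to depend on $n$, $K$ and $\delta$, whereas the generator of $D_*$ depends on none of them.

The idea of the lower bound is that a compatible penalty varies by at most $\log K$ under the uniform prior. This amount must protect $K-1$ models from being dismissed too early. It must also do so on about $\log n$ different scales of evidence. Some models and some scales therefore get little protection.

We can also bound the risk of each divergence from both sides.

**Theorem 3.4.** *There are universal constants $c,C>0$ such that, for every regular $\rho$, every $\delta\le1/2$ and every $n\ge Cd$,*

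$$
c\,\frac dn\big(\log d+\Lambda_\rho(n/4)\big)\ \le\ \mathcal R_{n,\delta}(D_\rho)\ \le\ C\,\frac dn\big(\log d+\Lambda_\rho(n+1)\big).
$$

*The same holds for $\mathcal R_n$, with $K$ in place of $d$. In particular, $\mathcal R_n(\mathrm{KL})\asymp K$.*

#### 3.2.3 Asymptotic constants

We have not optimized the constants above. For fixed $K$, however, the leading constants can be found to within a factor of $1.9$, and exactly when $K=2$. Put $\kappa_2=1/e$, and $\kappa_K=(K-1)\log2$ for $K\ge3$.

**Theorem 3.5.** *For fixed $K$, as $n\to\infty$,*

$$
\frac{K-1}{e}-o(1)\ \le\ \mathcal R_n(\mathrm{KL})\ \le\ \kappa_K+o(1),
$$

$$
\Big(\frac{K-1}{e}-o(1)\Big)\frac{\log\log n}{n}\ \le\ \inf_{D\text{ compatible}}\mathcal R_n(D)\ \le\ \mathcal R_n(D_*)\ \le\ \big(\kappa_K+o(1)\big)\frac{\log\log n}{n}.
$$

*For two models, therefore, $\mathcal R_n(\mathrm{KL})\to1/e$, and $D_*$ is asymptotically minimax among compatible penalties.*

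Equal weights have excess risk at most $\log K$, which is less than $(K-1)/e$ when $K\ge6$. With six or more models and large $n$, the KL weights thus have a worse worst case than weights that ignore the data.

The $\log\log n$ lower bound uses only that the range of $D$ stays bounded as $n$ grows. It cannot be avoided by giving up convexity within a bounded range, or by allowing a fixed additive constant in (2).

## 4 A WORKED EXAMPLE

Suppose there are two outcomes, and that model $k$ predicts outcome $k$ with certainty. Let outcome 2 have probability $0.01$, and take $n=100$ and the uniform prior. With probability about $0.37$, outcome 2 is never observed. Table 1 gives the solution of (1) for that sample.

**Table 1.** Weights and excess risks when outcome 2 is not observed, rounded to two digits.

| Penalty | $\hat w_2$ | Excess risk |
|---|---|---|
| KL | $3.7\times10^{-44}$ | $0.94$ |
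| $D_*$ | $6.5\times10^{-5}$ | $0.04$ |
| $D^{(1/\log n)}$ | $4.3\times10^{-4}$ | $0.02$ |

The KL weight is about $e^{-n}$, so an event of probability $1/n$ incurs a loss of about $n$. Collecting more data does not help, since the same thing then happens for a rarer event.

This failure requires the models to disagree sharply on some outcomes. If all log likelihood ratios are bounded by $b$, the proof of Theorem 3.2 gives $\mathcal E(\hat w)\le26(9d+B)(2+b)/n$, including for the KL divergence. Our results are therefore consistent with the good empirical performance reported by Vassend (2026).

## 5 CONCLUSION

Agreement with model selection determines an $f$-divergence above the prior, while its worst-case risk depends on its shape below the prior. Changing the KL divergence only below the prior keeps both the boundary condition and convexity. It lowers the worst-case risk from order $K$ to order $K\log(K\log n)/n$, and no compatible penalty improves on that order.

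Two questions remain open. The first is the exact constant in Theorem 3.5 for $K\ge3$. The second is to find conditions on the fitting methods under which our upper bounds extend to models fitted on the weighting sample itself.

## References

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

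Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, 1.

Dalalyan, A. S. and Sebbar, M. (2018). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1.

Javeed, A., Kouri, D. P., Portone, T. and White, R. (2026). Duality and error for predictively oriented inference. arXiv:2608.10592.

McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T. and Knoblauch, J. (2025). Predictively oriented posteriors. arXiv:2510.01915.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv preprint.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.

Vassend, O. B. (2026). A divergence-based method for weighting and averaging model predictions. *AISTATS*. arXiv:2604.24172.

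Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics*, 49.

## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 3.1 and the properties of $D_*$

Suppose the boundary condition holds. If $\psi(0)=\infty$, all vertices have infinite penalty and the condition fails. Adding a multiple of $u-1$ to $\psi$ leaves $D$ unchanged, so we may take $\psi(0)=1$. Then $D(e_k,\pi)=H(\pi_k)$, where

$$
H(x)=x\psi(1/x)+1-x.
$$

The criteria $H(\pi_k)+a_k$ and $-\log\pi_k+a_k$ must have the same minimizers for all scores $a_k$. Taking $a_k=\log\pi_k$ shows that $H(\pi_k)+\log\pi_k$ does not depend on $k$. With $K=3$, this gives $H(x)+\log x=H(x')+\log x'$ whenever $x+x'<1$. Hence $H(x)+\log x$ is constant on $(0,1)$, and letting $x\to1$ shows that the constant is zero.

It follows that $\psi(u)=u\log u-u+1$ for $u\ge1$, so the right derivative of $\psi$ at 1 is zero. Let $\rho$ be minus the right derivative of $\psi$ on $(0,1)$. By convexity it is nonnegative and nonincreasing, and its integral is $\psi(0)-\psi(1)=1$.

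Conversely, (4) defines a nonnegative, continuous, convex function with $H(x)=-\log x$. This gives (2), and hence the boundary condition. ∎

For $D_*$, put $s=\log\log(e/u)$. The generator has $\psi(0)=1$ and $\psi(1)=0$, and differentiation gives

$$
u\rho_*(u)=\frac{2se^{-s}}{(1+s)^3},\qquad \log\rho_*(u)=e^s-1-s+\log(2s)-3\log(1+s).
$$

The derivative of the last expression in $s$ is at least

$$
s+\frac1s-\frac3{1+s}=\frac{s^3+(s-1)^2}{s(1+s)}>0.
$$

The expression runs from $-\infty$ to $\infty$, so $\rho_*$ is regular. The constraint $\rho_*(u)\le m$ means $s\le s_m$, where $e^{s_m}\sim\log m$. Since $-\log(u\rho_*(u))=s+O(\log s)$ as $s\to\infty$, we get $\Lambda_{\rho_*}(m)\sim\log\log m$.

### A.2 Proof of Theorem 3.2

The function $w\mapsto\mathrm E[-\log(p_w/\sum_kp_k)]$ is nonnegative, lower semicontinuous, and finite at the uniform weights. So $w^*$ exists, and $p_{w^*}>0$ almost surely. Define

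$$
R_w=\frac{p_w}{p_{w^*}},\qquad \ell(w)=\sum_i\log R_w(y_i),\qquad h(w)=1-\mathrm E\sqrt{R_w},\qquad g(x)=(\sqrt x-1)^2.
$$

Optimality of $w^*$ gives $t^{-1}\mathrm E\log(1+t(R_w-1))\le0$ for $0<t\le1/2$. Letting $t\to0$, Fatou's lemma yields the classical inequality $\mathrm ER_w\le1$ (Bell and Cover, 1980). Consequently both terms on the right of

$$
2h(w)=\mathrm Eg(R_w)+(1-\mathrm ER_w) \tag{6}
$$

are nonnegative. Also, $\ell$ is concave, $h$ is convex, and both vanish at $w^*$.

The first lemma is a version of a standard comparison between KL and Hellinger distances (Birgé and Massart, 1998).

**Lemma A.1.** *If $R_w>0$ almost surely, then $\mathcal E(w)\le4h(w)+\mathrm E[g(R_w)\log_+(1/R_w)]$. If $R_w\ge1/M$ with $M\ge1$, then $\mathcal E(w)\le2(2+\log M)h(w)$.*

*Proof.* For $s>0$ we have

$$
2(s-1-\log s)\le\big(1+2\log_+(1/s)\big)(s-1)^2.
$$

For $s\ge1$ this follows from Taylor's theorem. For $s<1$ it follows by comparing power series in $1-s$. Taking $s=\sqrt x$ gives $x-1-\log x\le(2+\log_+(1/x))g(x)$. Now use (6) and the identity $\mathcal E(w)=\mathrm E[R_w-1-\log R_w]+(1-\mathrm ER_w)$. ∎

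The next proof combines a localized prior (Catoni, 2007) with the device of shrinking a convex set toward a point (Blum and Kalai, 1999; Compton et al., 2026).

**Lemma A.2.** *The nonnegative variable $Z=\sup_{w\in S^K}\{\ell(w)+nh(w)/13\}$ satisfies $\Pr(Z>9(K+x))\le e^{-x}$ for all $x>0$.*

*Proof.* For $w,v\in S^K$, put $a=(3w^*+v)/4$ and $m=(w+a)/2$. We first show that

$$
h(w)\le25\big(h(m)+h(a)\big),\qquad \mathrm E[1/R_a]\le1+h(v). \tag{7}
$$

For $s,t\ge0$ and $z=(s+t)/2$, we can write $\sqrt z=\theta\sqrt s+(1-\theta)\sqrt t$ with $\theta\in[1/4,1]$. Indeed, when $s\ne t$,

$$
\theta=\frac{\sqrt s+\sqrt t}{2(\sqrt z+\sqrt t)}.
$$

Thus $|\sqrt s-1|\le4|\sqrt z-1|+3|\sqrt t-1|$, and so $g(s)\le25(g(z)+g(t))$. Since also $1-\mathrm ER_w\le2(1-\mathrm ER_m)$, the first part of (7) follows from (6).

For $z=(3+t)/4$, the inequality $(1+\sqrt t)^2\le\frac43(3+t)$ gives

$$
\frac1z-1=(1-z)+\frac{(z-1)^2}{z}\le\frac{1-t}{4}+\frac{g(t)}3.
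$$

Taking $t=R_v$ and using (6) proves the second part.

Let $\nu$ be the probability measure on $S^K$ with Lebesgue density proportional to $e^{-nh(v)/2}$, and define

$$
I_1=\int e^{\ell(v)/2+nh(v)}\,\nu(dv),\qquad I_2=\int e^{-\ell(a)-nh(v)}\,\nu(dv).
$$

Neither depends on $w$. We have $\mathrm EI_1\le1$ because $\mathrm Ee^{\ell(v)/2}=(1-h(v))^n$, and $\mathrm EI_2\le1$ by (7).

Fix $w$. The map $v\mapsto m$ sends $S^K$ into itself and multiplies volumes by $8^{1-K}$. Restricting $I_1$ to its image gives

$$
I_1\ge8^{1-K}\int e^{[\ell(m)+nh(m)+nh(v)]/2}\,\nu(dv).
$$

By concavity of $\ell$, by (7), and by $h(a)\le h(v)/4$, the exponent is at least

$$
\frac{\ell(w)}4+\frac{nh(w)}{50}+\frac{\ell(a)+nh(v)}4.
$$

Jensen's inequality now gives $I_1\ge8^{1-K}e^{\ell(w)/4+nh(w)/50}I_2^{-1/4}$. As $w$ was arbitrary and $4/50>1/13$,

$$
Z\le4(K-1)\log8+4\log I_1+\log I_2.
$$

With probability at least $1-e^{-x}$, both integrals are at most $2e^x$. In that case $Z\le9(K+x)$. ∎

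We now prove the theorem. By convexity and (2), $0\le D\le B$. Comparing the objective at $\hat w$ and at $w^*$ gives $\ell(\hat w)\ge-B$, and hence

$$
nh(\hat w)\le13(Z+B). \tag{8}
$$

The penalties in the theorem are strictly convex, with slope $-\infty$ in any coordinate that equals zero. So $\hat w$ is unique and interior. Put $u_k=\hat w_k/\pi_k$, and let $\xi_k=-\partial D/\partial w_k$ at $\hat w$. The first-order condition says that, for all $v\in S^K$,

$$
\sum_i\Big(\frac{p_v(y_i)}{p_{\hat w}(y_i)}-1\Big)=\sum_k(\hat w_k-v_k)\xi_k. \tag{9}
$$

We claim that

$$
\sum_k\hat w_k\xi_k\le1,\qquad \xi_k\ge-B,\qquad \xi_k\ge\rho(u_k)\ \text{ if }u_k\le1. \tag{10}
$$

For $D_\rho$ we have $\xi_k=\rho(u_k)$, and (10) follows from $u\rho(u)\le1$ and $u_k\le e^B$. For $D^{(\alpha)}$ with $\alpha\le1/2$, we have

$$
\xi_k=\frac{\alpha}{1-\alpha}\cdot\frac{u_k^{\alpha-1}}{\sum_j\pi_ju_j^\alpha},\qquad \sum_j\pi_ju_j^\alpha\le1.
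$$

So (10) holds with $\rho(u)=\alpha u^{\alpha-1}$. For this $\rho$, formula (5) gives

$$
\Lambda_\rho(n+1)\le\log\frac1\alpha+\frac\alpha{1-\alpha}\log\frac{n+1}{\alpha}.
$$

This is at most $\log\log n+3$ when $\alpha=1/\log n$ and $n\ge8$.

Taking $v=e_k$ in (9) gives $\xi_k\le n+1$. Taking $v=w^*$ and using $1-1/x\le\log x$ gives $\sum_kw_k^*\xi_k\le1+\ell(\hat w)\le1+Z$. Therefore

$$
w_k^*\max(1,\xi_k)\le1+Z+B\quad\text{for every }k. \tag{11}
$$

If $u_k\le1$, then $\rho(u_k)\le\xi_k\le n+1$, so (5) gives $u_k\max(1,\xi_k)\ge e^{-\Lambda}$. This also holds if $u_k>1$, since $\Lambda\ge0$. Combining it with (11),

$$
\frac{w_k^*}{\hat w_k}\le M:=(1+Z+B)e^{B+\Lambda},\qquad\text{so}\qquad R_{\hat w}\ge1/M. \tag{12}
$$

Lemma A.1 and (8) now yield

$$
n\mathcal E(\hat w)\le26(Z+B)\big(2+B+\log(1+Z+B)+\Lambda\big). \tag{13}
$$

The variable $Z$ depends on neither $\pi$ nor $D$, so Lemma A.2 completes the proof. ∎

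If the log likelihood ratios are bounded by $b$, we may instead take $M=e^b$. This gives the bound quoted in Section 4.

### A.3 Proof of Theorem 3.3 and Theorem 3.4

The prior is now uniform, so $B=\log K$. All the upper bounds follow from (13) and Lemma A.2, using $\Lambda_{\rho_*}(m)\sim\log\log m$ for $D_*$. For $\mathcal R_n$, integrate the tail of $Z$.

The lower bounds exploit unobserved outcomes, as in Mourtada (2025). In addition, we vary how strongly the sample speaks against the corresponding models.

Let the outcomes be $1,\dots,K$. Model 1 puts all its mass on outcome 1. For $k\ge2$, model $k$ puts mass $\gamma_k\in(0,1]$ on outcome $k$ and the rest on outcome 1. Let $N_k$ count the observations equal to $k$, and put $q_k=p_{\hat w}(k)$. Thus $q_k=\gamma_k\hat w_k$ for $k\ge2$.

**Lemma A.3.** *Suppose $0\le D\le B$, and fix the sample.*

*(a) We have $N_1\sum_{k\ge2:\,N_k=0}q_k\le B$.*

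*(b) Fix $k\ge2$ with $N_k=0$, and fix all the parameters other than $\gamma_k$. If $q_k^{(j)}$ is the value of $q_k$ when $\gamma_k=2^{-j}$, then $N_1\sum_{j\ge0}q_k^{(j)}\le2B$.*

*Proof.* Raising the predicted probability of outcome 1 by $t$ lowers the log loss by at least $N_1t$, provided that the other observed outcomes keep their probabilities.

For (a), move to model 1 the weight of every model $k\ge2$ with $N_k=0$. The log loss falls by at least the left side of (a), and the penalty rises by at most $B$. The claim follows because $\hat w$ is optimal.

For (b), let $V_j$ be the minimum value in (1) when $\gamma_k=2^{-j}$. Halving $\gamma_k$ while keeping the weights raises $q_1$ by $q_k^{(j)}/2$. Hence

$$
V_{j+1}\le V_j-N_1q_k^{(j)}/2.
$$

Next, take the minimizer for any $j$ and move its $k$th weight to model 1. The log loss does not rise and no longer depends on $\gamma_k$, so $V_0\le V_j+B$. Summing the displayed inequalities proves (b). ∎

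Let $P$ give probability $\lambda/n$ to each of the $r$ *rare* outcomes $2,\dots,r+1$, and the rest to outcome 1. Then $P$ is a mixture of the models, provided that $\gamma_k\ge r\lambda/n$ for every rare $k$. In that case

$$
\mathcal E(\hat w)=\sum_k\Big[P(k)\log\frac{P(k)}{q_k}-P(k)+q_k\Big],
$$

and every term is nonnegative. So if $F$ is a set of rare outcomes with $nq_k\le\eta$, then

$$
\mathcal E(\hat w)\ge\frac{|F|\lambda}{n}\log\frac{\lambda}{e\eta}. \tag{14}
$$

Let $J=\lfloor\log_2(n/d)\rfloor+1$ and $\Gamma=\{2^{-j}:0\le j<J\}$. Every element of $\Gamma$ is at least $d/n$. In both cases below, $d/64\le r\lambda\le d/2$.

**Case 1: $K\ge\log(1/\delta)$.** Take $r=K-1$ and $\lambda=1/16$. Draw the $\gamma_k$ uniformly from $\Gamma$, independently of each other and of the sample. This is possible because $P$ does not depend on them. The two parts of Lemma A.3 give

$$
\frac1{K-1}\sum_{k\ge2}\mathrm E\big[N_1q_k\mathbf 1\{N_k=0\}\big]\le\beta:=\frac{2\log K}{\max(J,K)}.
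$$

Call $k$ bad if $N_k>0$ or $N_1q_k>16\beta$. The expected fraction of bad rare outcomes is at most $1/8$. So with probability at least $3/4$, at most half are bad. Also, $\Pr(N_1<n/2)\le2r\lambda/n\le1/8$.

Hence, for some fixed choice of the $\gamma_k$, with probability at least $5/8>\delta$ at least $r/2$ rare outcomes have $nq_k\le\eta:=32\beta$. Since $\log K\le\sqrt{\max(J,K)}$ and $K\ge d/2$,

$$
\frac\lambda{e\eta}\ge\frac{(dJ/2)^{1/4}}{1024e}.
$$

**Case 2: $K<\log(1/\delta)$.** Take $r=1$ and $\lambda=\frac12\log(1/\delta)\ge d/4$, with $\gamma_k=1$ for $k>2$. With probability $(1-\lambda/n)^n>e^{-2\lambda}=\delta$, all observations equal 1. By Lemma A.3(b), some $\gamma_2\in\Gamma$ gives $nq_2\le\eta:=2(\log K)/J$ on that sample. Since $\log K\le\sqrt d$,

$$
\frac\lambda{e\eta}\ge\frac{\sqrt d\,J}{8e}.
$$

In both cases, (14) gives

$$
\mathcal R_{n,\delta}(D)\ge\frac d{128n}\Big(\frac14\log(dJ)-C'\Big)
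$$

for a universal $C'$. When $n/d$ exceeds a large enough universal constant, the bracket is at least $\frac18\log(dJ)$. Finally, $\log n\le J+\log d\le dJ$, so $\log(d\log n)\le2\log(dJ)$. This proves the lower bound for $\mathcal R_{n,\delta}$ in Theorem 3.3.

For Theorem 3.4, let $u$ attain the maximum defining $\Lambda_\rho(n/4)$. Use the same $P$, and set every $\gamma_k$ equal to

$$
\gamma=2(\rho(u)+d)/n,
$$

which lies in $[d/n,1]$ when $n\ge4d$. If $k\ge2$ and $N_k=0$, subtracting the instances $v=e_1$ and $v=e_k$ of (9) gives

$$
\rho(u_k)=\rho(u_1)+\gamma N_1/q_1\ \ge\ \gamma N_1-\log K. \tag{15}
$$

If also $N_1\ge n/2$, then $\rho(u_k)>\rho(u)$. Hence $u_k<u$, and

$$
nq_k=\frac{n\gamma u_k}{K}\le u(\rho(u)+d)\le2d\,e^{-\Lambda_\rho(n/4)}.
$$

In both cases above, with probability greater than $\delta$, at least half the rare outcomes are unobserved and $N_1\ge n/2$. So (14) gives

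$$
\mathcal R_{n,\delta}(D_\rho)\ge\frac d{128n}\Big(\Lambda_\rho(n/4)-\log(32ed)\Big).
$$

Adding a sufficiently large multiple of the lower bound in Theorem 3.3 proves the lower bound in Theorem 3.4.

The lower bounds for $\mathcal R_n$ follow because Markov's inequality gives $\mathcal R_n\ge\frac12\mathcal R_{n,1/2}$. ∎

### A.4 Proof of Theorem 3.5

**Lower bounds.** Use the problems of Section A.3 with $r=K-1$ and $\lambda=1$. For each $k\ge2$, the event $E_k=\{N_k=0,\ N_1\ge n-\sqrt n\}$ has probability tending to $1/e$.

For the KL divergence, take every $\gamma_k=1$. On $E_k$, the equality in (15) gives $\log(\hat w_1/\hat w_k)\ge N_1$, so $q_k\le e^{-n+\sqrt n}$. Taking expectations in (14) gives $\mathcal R_n(\mathrm{KL})\ge(K-1)/e-o(1)$.

For any penalty with $0\le D\le B$, let $J=\lfloor\log_2(n/K)\rfloor+1$ and draw the $\gamma_k$ as in Case 1. Given a sample in $E_k$, with $n\ge4$, Lemma A.3(b) bounds the conditional mean of $nq_k$ by $4B/J$. So $nq_k\le4B(\log J)/J$ with conditional probability at least $1-1/\log J$. By (14), the risk averaged over the $\gamma_k$ is at least

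$$
\frac{K-1}{n}\Big(\frac1e-o(1)\Big)\log\frac{J}{4eB\log J}.
$$

Since $\log J\sim\log\log n$, this is the required bound.

**Upper bounds.** Fix a regular $\rho$ and put $\Lambda=\Lambda_\rho(n+1)$. We have $\Lambda\to\infty$, because $u\rho(u)\le\int_0^u\rho\to0$ as $u\to0$. It suffices to show that

$$
\limsup_{n\to\infty}\ n\mathcal R_n(D_\rho)/\Lambda\le\kappa_K. \tag{16}
$$

Implied constants below may depend on $K$ and $\rho$, but not on $n$ or on the problem.

Define the nonrandom weights $\tilde w=(w^*+\mathrm E\hat w)/2$. Convexity, (8) and Lemma A.2 give $nh(\tilde w)=O(1)$. Since $R_{\tilde w}\ge1/2$, Lemma A.1 gives $-\mathrm E\ell(\tilde w)=n\mathcal E(\tilde w)=O(1)$. So the nonnegative variables

$$
Z,\qquad Z-\ell(\tilde w),\qquad \max_k\hat w_k/\tilde w_k
$$

have bounded means. The event $\Omega_A$ that all three are at most $A$ has probability $1-O(1/A)$. By (13) and the Cauchy–Schwarz inequality, its complement contributes $O(\Lambda/\sqrt A)$ to $n\mathrm E\,\mathcal E(\hat w)$.

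We now work on $\Omega_A$. Put $x_i=p_{\tilde w}(y_i)/p_{\hat w}(y_i)$. By (9) and convexity of $D$,

$$
\sum_i(x_i-1)\le D(\tilde w,\pi)-D(\hat w,\pi)\le B.
$$

Also, $-\sum_i\log x_i=\ell(\hat w)-\ell(\tilde w)\le A$. So the nonnegative terms $x_i-1-\log x_i$ sum to at most $A+B$. Since $\log x\le x/2$, we obtain

$$
x_i\le2(A+B+1)\quad\text{for every }i. \tag{17}
$$

Choose $\tau\in(0,1)$ so small that $2(A+B+1)(1+A)\tau<1$ and $\rho(K\tau)>K(1+A+B)$. For each $T\subseteq\{1,\dots,K\}$, define the nonrandom set

$$
G_T=\Big\{y:\ \sum_{k\notin T}\tilde w_kp_k(y)\le\tau p_{\tilde w}(y)\Big\}.
$$

Let $\hat T=\{k:\hat w_k<\tau\tilde w_k\}$, and fix $k_0$ with $w^*_{k_0}\ge1/K$. We use three facts.

1. We have $k_0\notin\hat T$. Indeed, (11) gives $\rho(K\hat w_{k_0})\le K(1+A+B)$, so $\hat w_{k_0}>\tau$.
2. No observation lies in $G_{\hat T}$. On that set $p_{\hat w}\le(1+A)\tau p_{\tilde w}$, which would contradict (17).
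3. Outside $G_{\hat T}$ we have $p_{\hat w}\ge\tau^2p_{\tilde w}$, so $R_{\hat w}\ge\tau^2/2$.

Apply Lemma A.1, splitting the expectation at $G_{\hat T}$. Outside that set, use the third fact, (6) and (8). Inside it, use (12) and the bound $g\le1$ on $[0,1]$. This gives

$$
n\mathcal E(\hat w)\le O_A(1)+nP(G_{\hat T})\big(\Lambda+O_A(1)\big).
$$

Since $P(G_\emptyset)=0$, the first two facts imply $nP(G_{\hat T})\le W$, where

$$
W=\max_{T\ne\emptyset,\ k_0\notin T}\ nP(G_T)\,\mathbf 1\{\text{no observation lies in }G_T\}.
$$

The maximum is over $2^{K-1}-1$ sets, so

$$
\mathrm Ee^W\le1+\sum_Te^{nP(G_T)}\big(1-P(G_T)\big)^n\le2^{K-1}.
$$

Jensen's inequality gives $\mathrm EW\le(K-1)\log2$. When $K=2$ there is only one set, and then $\mathrm EW\le\sup_{t\ge0}te^{-t}=1/e$.

The left side of (16) is therefore at most $\kappa_K+O(1/\sqrt A)$. Letting $A\to\infty$ completes the proof. ∎
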